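# A Short Proof of Asymptotic Normality for the Divide and Conquer Wald Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battey, Fan, Liu, Lu and Zhu showed that standardized debiased LASSO estimators, averaged over $k$ subsamples, remain asymptotically normal when $k=o(\sqrt n/(s\log d))$. We prove their theorem, under the same conditions and scaling, from one elementary inequality for the characteristic function. Earlier arguments bound all $k$ local standard errors away from zero simultaneously. We show that this step is unnecessary. Both the bias and the departure from normality are controlled by one average of inverse standard errors, and the mean of that average is bounded through the second moment of the tested covariate. The inequality is proved without concentration bounds, truncation or an appeal to a central limit theorem.

## 1 Introduction

When a dataset is too large for one machine, a natural remedy is to split it into $k$ parts, compute a statistic on each, and average. Averaging reduces variance but leaves bias in place, so this divide and conquer (DC) strategy gives valid tests only when $k$ is moderate. Battey et al. (2015) quantify this for regression with $n$ observations, $d$ covariates and sparsity $s$. Their main theorem for the linear model, Theorem 3.3, states that the DC Wald statistic has a normal limit when $k=o(\sqrt n/(s\log d))$. We give a simpler proof of that theorem. Numbered references to their paper follow the 2015 arXiv version.

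The statistic divides the $j$th local estimator by a random scale $Q_j$, and small values of $Q_j$ threaten both the remainder and the leading term. The established approach first proves that every $Q_j$ exceeds a constant with high probability. It then treats the remainder and verifies the Lindeberg condition given the design. We observe that both error terms are bounded by multiples of the single quantity
$$A=\Big(\frac1k\sum_{j=1}^kQ_j^{-2}\Big)^{1/2}.$$
Moreover, $A^2$ is at most four times the mean square of one column of the *full* design matrix. The partition disappears from this bound, and taking one expectation finishes the argument.

Several ingredients come from earlier work. The decomposition of a debiased estimator into noise and remainder, with Hölder's inequality for the latter, is from Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). The last paper also introduces the program (3.1) below and proves the single-sample inequality (5.1). Union bounds over machines are used by Zhao, Kolar and Liu (2014) for DC tests in quantile regression, and by Lee et al. (2017) for DC estimation. Comparing characteristic functions factor by factor is Lyapunov's classical method. Our contribution is the reduction to $A$, which removes the need for uniform control of the local designs. For a single sample, Voltarelli and Oliveira (2026) weaken the tail assumptions on the design by a different route, based on self-normalized concentration.

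Section 2 fixes the setting and Section 3 states the results. Section 4 compares the argument with earlier ones, and Section 5 contains the proofs. The appendix settles two side issues: which tuning parameters make the statistic well defined, and what happens in very low dimension.

## 2 Background and Notation

### 2.1 Generic Notation

We write $e_1,\dots,e_d$ for the coordinate vectors, $\|\cdot\|_q$ for the $\ell_q$ norm and $\|\cdot\|_{\rm op}$ for the spectral norm. Weak convergence is denoted by $\leadsto$, and $\Phi$ is the standard normal distribution function. For a random vector $Z$, let
$$\|Z\|_{\psi_2}=\sup_{\|u\|_2=1}\ \sup_{q\ge1}\ q^{-1/2}\big(\mathbb E|u^TZ|^q\big)^{1/q}.$$
Limits are taken as $n\to\infty$. The letter $K$ denotes constants that do not depend on $n$ and may change between occurrences.

### 2.2 The Sparse Linear Model

We observe
$$Y_i=X_i^T\beta^*+\varepsilon_i,\qquad i=1,\dots,n,$$
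where $\beta^*\in\mathbb R^d$ has $s\ge1$ nonzero entries and $d\ge2$. As in Battey et al. (2015), the errors are i.i.d. with mean zero and variance $\sigma^2>0$, and are independent of the design matrix $X$. The error law is fixed, while $d$, $s$, $k$ and the law of the design may vary with $n$.

The indices are split, independently of the data, into sets $\mathcal I_1,\dots,\mathcal I_k$ of size $n_k=n/k$. We regard the split as fixed. A superscript $(j)$ restricts to the rows in $\mathcal I_j$, and $\widehat\Sigma^{(j)}=X^{(j)T}X^{(j)}/n_k$. The local LASSO estimator and its error are
$$\widehat\beta^{(j)}\in\operatorname*{argmin}_\beta\Big\{\frac1{2n_k}\|Y^{(j)}-X^{(j)}\beta\|_2^2+\lambda\|\beta\|_1\Big\},\qquad \Delta_j=\widehat\beta^{(j)}-\beta^*.$$

The following three conditions are hypotheses of the original theorem, where they are numbered 2.1, 3.1 and 3.2.

**Condition 2.1.** For each $\delta\in(0,1)$, the choice $\lambda\asymp\sqrt{\log(d/\delta)/n_k}$ gives
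$$\mathbb P\Big(\|\Delta_j\|_1>Cs\sqrt{\log(d/\delta)/n_k}\Big)\le\delta .$$

**Condition 2.2.** The pairs $(X_i,Y_i)$ are i.i.d., and the eigenvalues of $\Sigma=\mathbb E[X_1X_1^T]$ lie in a fixed interval $[C_{\min},C_{\max}]\subset(0,\infty)$.

**Condition 2.3.** $\|X_i\|_{\psi_2}\le\kappa$ for all $i$.

We use Condition 2.1 only at $\delta=d^{-4}$. It then says that, for $\lambda\asymp\sqrt{k\log d/n}$,
$$\mathbb P(\|\Delta_j\|_1>r_n)\le d^{-4},\qquad r_n:=Cs\sqrt{5k\log d/n}. \tag{2.1}$$

## 3 The Divide and Conquer Wald Test

Fix a coordinate $v$. On subsample $j$, let $m_j$ be a solution, chosen as a measurable function of $X^{(j)}$, of
$$\min_m\ m^T\widehat\Sigma^{(j)}m\quad\text{subject to}\quad\|\widehat\Sigma^{(j)}m-e_v\|_\infty\le\vartheta_1,\qquad\|X^{(j)}m\|_\infty\le\vartheta_2. \tag{3.1}$$
The local debiased estimator and its scale are
$$\widetilde\beta^{(j)}_v=\widehat\beta^{(j)}_v+\frac1{n_k}m_j^TX^{(j)T}\big(Y^{(j)}-X^{(j)}\widehat\beta^{(j)}\big),\qquad Q_j=\big(m_j^T\widehat\Sigma^{(j)}m_j\big)^{1/2},$$
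and the aggregated statistic is
$$T_n=\frac{\sqrt n}{k}\sum_{j=1}^k\frac{\widetilde\beta_v^{(j)}-\beta_v^*}{Q_j}.$$

These definitions make sense only on the event $\mathcal F$ that all $k$ programs (3.1) are feasible, and we set $T_n=0$ off $\mathcal F$. Like the original theorem, our limit statements presuppose tuning parameters for which the statistic exists, meaning $\mathbb P(\mathcal F)\to1$. Lemma A.1 proves that this holds whenever $\vartheta_1\ge a\sqrt{k\log d/n}$ and $\vartheta_2\ge a\sqrt{\log n}$, for a suitable constant $a$.

**Theorem 3.1** (Battey et al., 2015, Theorem 3.3)**.** *Assume Conditions 2.1–2.3 and $\mathbb E\varepsilon_1^4<\infty$. Let*
$$\lambda\asymp\vartheta_1\asymp\sqrt{\frac{k\log d}{n}},\qquad\vartheta_2=o(\sqrt n),\qquad k=o\Big(\frac{\sqrt n}{s\log d}\Big).$$
*Then $T_n\leadsto N(0,\sigma^2)$ for every coordinate $v$.*

We derive this from a finite-sample inequality that requires none of Conditions 2.1–2.3 and no assumption on $\mathbb P(\mathcal F)$. Put
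$$\tau^2=\frac1n\sum_{i=1}^n\mathbb EX_{iv}^2,\qquad\rho=\mathbb E|\varepsilon_1|^3,\qquad B=\Big(\frac1k\sum_{j=1}^k\|\Delta_j\|_1^2\Big)^{1/2}.$$

**Theorem 3.2.** *Suppose $\vartheta_1\le1/2$ and $\tau,\rho<\infty$. For all $t\in\mathbb R$ and $r>0$,*
$$\Big|\mathbb E\big[(e^{\mathrm itT_n}-e^{-\sigma^2t^2/2})\mathbf 1_{\mathcal F}\big]\Big|\le\tau\rho|t|^3\frac{\vartheta_2}{\sqrt n}+2\tau|t|\sqrt n\,\vartheta_1r+2\,\mathbb P(B>r). \tag{3.2}$$

The scalings in Theorem 3.1 can be read off from (3.2). The first term asks for $\vartheta_2=o(\sqrt n)$. At $r=r_n$ the second is of order $sk\log d/\sqrt n$, which gives the restriction on $k$.

**Remark 3.3.** The proof of Theorem 3.2 uses the optimality of neither $\widehat\beta^{(j)}$ nor $m_j$. It applies to any pilot estimators and to any feasible points that depend only on $X$. The rows of $X$ may be dependent, heavy tailed, or differently distributed across machines.

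**Remark 3.4.** The weights in (5.3) below satisfy $|w_i|\le k^{-1/2}$ whatever the value of $\vartheta_2$. The first term of (3.2) may therefore be replaced by $\rho|t|^3/(2\sqrt k)$. In particular, when $k\to\infty$ the second constraint in (3.1) can be dropped.

To test $H_0:\beta_v^*=\beta_v^H$ with $\sigma$ unknown, define
$$\overline\sigma^2=\frac1n\sum_{j=1}^k\|Y^{(j)}-X^{(j)}\widehat\beta^{(j)}\|_2^2,\qquad\overline S_n=\frac{\sqrt n}{k}\sum_{j=1}^k\frac{\widetilde\beta_v^{(j)}-\beta_v^H}{\overline\sigma\,Q_j}.$$

**Corollary 3.5.** *Under $H_0$ and the assumptions of Theorem 3.1, $\sup_x|\mathbb P(\overline S_n\le x)-\Phi(x)|\to0$.*

## 4 Discussion

The table shows what replaces each part of the original proof.

| Task | Battey et al. (2015) | Present proof |
|---|---|---|
| Control of $1/Q_j$ | A bound uniform in $j$ (their Lemma A.1), imported from Zhao et al. (2014) for sub-Gaussian designs | The expectation (5.2) |
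| Remainder | An integrated LASSO tail bound and a three-part truncation, handled by the Hoeffding, Markov and Jensen inequalities (their Theorem 7.2) | Cauchy–Schwarz in (5.4), and a union bound on the hypothesis (2.1) |
| Leading term | A second truncation and the Lindeberg–Feller theorem, conditionally on $X$ | The product bound (5.5) |

The shortest earlier route we know combines the single-sample analysis of Javanmard and Montanari (2014) with union bounds over machines, as in Zhao et al. (2014) and Lee et al. (2017). That route already shortens the second row. It still needs a deviation inequality for each local design, an event on which all $k$ scales are bounded below, and a conditional central limit theorem on that event. Theorem 3.2 dispenses with all three, which is why one second moment is its only assumption on the design.

The argument relies on the weights being functions of the design alone. In generalized linear models they also depend on the responses, through the pilot estimator. The results of Battey et al. (2015) for those models, and their estimation rates, are separate theorems that we do not treat here.

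## 5 Proofs

### 5.1 Proof of Theorem 3.2

**The scales.** Work on $\mathcal F$, an event determined by $X$. The $v$th coordinate of the first constraint in (3.1) and the Cauchy–Schwarz inequality give
$$\tfrac12\le1-\vartheta_1\le e_v^T\widehat\Sigma^{(j)}m_j\le\big(\widehat\Sigma^{(j)}_{vv}\big)^{1/2}Q_j. \tag{5.1}$$
Thus $Q_j>0$ and $Q_j^{-2}\le4\widehat\Sigma_{vv}^{(j)}$. Averaging over $j$ reassembles the full sample:
$$A^2:=\frac1k\sum_{j=1}^kQ_j^{-2}\le\frac4n\sum_{i=1}^nX_{iv}^2,\qquad\text{hence}\qquad\mathbb E[A\mathbf 1_{\mathcal F}]\le2\tau. \tag{5.2}$$

**The decomposition.** Substituting $Y^{(j)}-X^{(j)}\widehat\beta^{(j)}=\varepsilon^{(j)}-X^{(j)}\Delta_j$ gives $T_n=W+R$, where
$$W=\sum_{i=1}^nw_i\varepsilon_i,\qquad w_i=\frac{X_i^Tm_j}{\sqrt n\,Q_j}\ \ (i\in\mathcal I_j),\qquad R=\frac{\sqrt n}k\sum_{j=1}^k\frac{(e_v-\widehat\Sigma^{(j)}m_j)^T\Delta_j}{Q_j}. \tag{5.3}$$
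By the definition of $Q_j$, we have $\sum_{i\in\mathcal I_j}w_i^2=1/k$. The two constraints bound $|w_i|$ by $\vartheta_2/(\sqrt nQ_j)$ and the $j$th numerator in $R$ by $\vartheta_1\|\Delta_j\|_1$ in absolute value. Summing over $j$ and applying Cauchy–Schwarz,
$$\sum_{i=1}^nw_i^2=1,\qquad\sum_{i=1}^n|w_i|^3\le\frac{\vartheta_2}{\sqrt n}A,\qquad|R|\le\sqrt n\,\vartheta_1BA. \tag{5.4}$$

**The characteristic function.** Let $\varphi(u)=\mathbb Ee^{\mathrm iu\varepsilon_1}$. The laws of $\varepsilon_1$ and $N(0,\sigma^2)$ share their first two moments, and their third absolute moments sum to at most $\rho+2\sigma^3\le3\rho$. Taylor's formula therefore gives $|\varphi(u)-e^{-\sigma^2u^2/2}|\le\rho|u|^3/2$.

For complex numbers in the unit disc, $|\prod z_i-\prod z_i'|\le\sum|z_i-z_i'|$. Since the $w_i$ are functions of $X$, and the errors are i.i.d. and independent of $X$, (5.4) yields
$$\Big|\mathbb E[e^{\mathrm itW}\mid X]-e^{-\sigma^2t^2/2}\Big|=\Big|\prod_{i}\varphi(tw_i)-\prod_ie^{-\sigma^2t^2w_i^2/2}\Big|\le\frac{\rho|t|^3\vartheta_2}{2\sqrt n}A. \tag{5.5}$$
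The last part of (5.4) also gives
$$|e^{\mathrm itT_n}-e^{\mathrm itW}|\le\min(|tR|,2)\le|t|\sqrt n\,\vartheta_1rA+2\cdot\mathbf 1\{B>r\}. \tag{5.6}$$
Integrate (5.5) and (5.6) over $\mathcal F$, add them, and apply (5.2). The result is (3.2). ∎

### 5.2 Proof of Theorem 3.1

We have $\tau^2\le C_{\max}$, $\rho<\infty$ and $\vartheta_1\to0$, so (3.2) applies for large $n$. Take $r=Lr_n$ with $L\ge1$ fixed. The first two terms of (3.2) are $O(\vartheta_2/\sqrt n)$ and $O(sk\log d/\sqrt n)$, and both tend to zero.

If $d\ge n^{1/8}$, which includes the regime $d\gg n$ studied by Battey et al. (2015), then (2.1) gives
$$\mathbb P(B>r_n)\le\sum_{j=1}^k\mathbb P(\|\Delta_j\|_1>r_n)\le kd^{-4}\le k/\sqrt n\to0.$$
If $d<n^{1/8}$, Lemma A.2 gives $\mathbb P(B>Lr_n)\le K/L^2+o(1)$ instead, and we let $L\to\infty$ after $n\to\infty$.

So the left side of (3.2) tends to zero for every $t$. As $\mathbb P(\mathcal F)\to1$, it follows that $\mathbb Ee^{\mathrm itT_n}\to e^{-\sigma^2t^2/2}$, and Lévy's continuity theorem completes the proof. ∎

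### 5.3 Proof of Corollary 3.5

The preceding proof shows that $B=O_{\mathbb P}(r_n)$. With $q=\max(2,\log d)$, Condition 2.3 gives $\mathbb E\|X_1\|_\infty^2\le d^{2/q}\kappa^2q\le K\log d$. By the triangle inequality and $\max_j\|\Delta_j\|_1^2\le kB^2$,
$$\Big(\overline\sigma-\frac{\|\varepsilon\|_2}{\sqrt n}\Big)^2\le\frac1n\sum_{j=1}^k\sum_{i\in\mathcal I_j}(X_i^T\Delta_j)^2\le\frac{kB^2}n\sum_{i=1}^n\|X_i\|_\infty^2=O_{\mathbb P}\Big(\frac{(sk\log d)^2}n\Big)=o_{\mathbb P}(1).$$
Hence $\overline\sigma\to\sigma$ in probability, by the law of large numbers. Under $H_0$ we obtain $\overline S_n=T_n/\overline\sigma\leadsto N(0,1)$. The distribution functions converge uniformly because $\Phi$ is continuous. ∎

## Appendix A. Auxiliary Lemmas

Lemma A.1 exhibits tuning parameters for which the statistic exists. Lemma A.2 frees Theorem 3.1 from any lower bound on $d$ in terms of $n$. In the high-dimensional regime, the limit argument of Section 5 uses neither.

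Throughout, we assume Conditions 2.2 and 2.3 and $k=o(\sqrt n/(s\log d))$. We take $n$ large enough that $k\le\sqrt n\le n_k$.

We use the sub-Gaussian tail bound and Bernstein's inequality (Vershynin, 2010, Lemma 5.5 and Proposition 5.16) in the following form. There is $c=c(\kappa)>0$ such that, for unit vectors $u,u'$, all $y>0$ and all $0<x\le1$,
$$\mathbb P(|u^TX_i|>y)\le3e^{-cy^2},\qquad\mathbb P\big(|u^T(\widehat\Sigma^{(j)}-\Sigma)u'|>x\big)\le2e^{-cn_kx^2}. \tag{A.1}$$
Bernstein's inequality applies because, by Cauchy–Schwarz, $(u^TX_i)(u'^TX_i)$ has $L^q$ norm at most $2\kappa^2q$ for every $q\ge1$.

When $d<n^{1/8}$, define
$$\mathcal G=\Big\{\max_j\|\widehat\Sigma^{(j)}-\Sigma\|_{\rm op}\le\frac{C_{\min}}{2\sqrt d}\Big\}.$$
The spectral norm of a $d\times d$ matrix is at most $d$ times its largest absolute entry. Apply (A.1) with $x=\min(1,C_{\min}/2)\,d^{-3/2}$ to all $kd^2\le n$ entries. Since $n_k/d^3\ge n^{1/8}$, we obtain
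$$\mathbb P(\mathcal G^c)\le2n\exp(-n^{1/8}/K)\to0,\qquad\text{and}\qquad\max_j\|(\widehat\Sigma^{(j)})^{-1}\|_{\rm op}\le\frac2{C_{\min}}\ \text{ on }\mathcal G. \tag{A.2}$$

**Lemma A.1.** *There is a constant $a=a(\kappa,C_{\min})$ such that $\mathbb P(\mathcal F)\to1$ whenever $\vartheta_1\ge a\sqrt{k\log d/n}$ and $\vartheta_2\ge a\sqrt{\log n}$.*

*Proof.* Following Javanmard and Montanari (2014), consider $\theta=\Sigma^{-1}e_v$, which satisfies $\|\theta\|_2\le1/C_{\min}$. By (A.1) and a union bound, $\max_i|X_i^T\theta|\le K\sqrt{\log n}$ with probability tending to one.

Suppose $d\ge n^{1/8}$. Note that $\widehat\Sigma^{(j)}\theta-e_v=(\widehat\Sigma^{(j)}-\Sigma)\theta$, and use (A.1) with $x=\sqrt{5\log d/(cn_k)}$, which tends to zero. With probability at least $1-2kd^{-4}\to1$, all $kd$ coordinates of these vectors are at most $x/C_{\min}$ in absolute value. So for $a$ large, $\theta$ is feasible on every subsample with probability tending to one.

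Suppose $d<n^{1/8}$. On $\mathcal G$, the vector $m=(\widehat\Sigma^{(j)})^{-1}e_v$ satisfies the first constraint with zero error. By (A.2),
$$\|m-\theta\|_1\le\sqrt d\,\big\|(\widehat\Sigma^{(j)})^{-1}(\Sigma-\widehat\Sigma^{(j)})\theta\big\|_2\le1/C_{\min},$$
so $|X_i^Tm|\le|X_i^T\theta|+\|X_i\|_\infty/C_{\min}$. Finally, (A.1) applied to the $nd\le n^2$ entries of $X$ gives $\max_i\|X_i\|_\infty\le K\sqrt{\log n}$ with probability tending to one. The second constraint then holds for all $j$ when $a$ is large. ∎

**Lemma A.2.** *Under the assumptions of Theorem 3.1, if $d<n^{1/8}$, then $\mathbb P(B>Lr_n)\le K/L^2+\mathbb P(\mathcal G^c)$ for all $L>0$, with $K$ independent of $L$.*

*Proof.* Let $g_j=X^{(j)T}\varepsilon^{(j)}/n_k$. The optimality conditions of the LASSO give $\|g_j-\widehat\Sigma^{(j)}\Delta_j\|_\infty\le\lambda$. By (A.2), on $\mathcal G$,
$$\|\Delta_j\|_1\le\sqrt d\,\|\Delta_j\|_2\le\frac{2\sqrt d}{C_{\min}}\big(\|g_j\|_2+\sqrt d\,\lambda\big).$$
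Each coordinate of $g_j$ is an average of $n_k$ independent centered variables with bounded fourth moments, so its fourth moment is at most $K/n_k^2$. Therefore $\mathbb E\|g_j\|_2^4\le Kd^2/n_k^2$ and
$$\mathbb E\big[\|\Delta_j\|_1^4\mathbf 1_{\mathcal G}\big]\le Kd^4(n_k^{-2}+\lambda^4)\le Kd^4r_n^4.$$
By Cauchy–Schwarz and (2.1),
$$\mathbb E\big[\|\Delta_j\|_1^2\mathbf 1_{\mathcal G}\big]\le r_n^2+\big(Kd^4r_n^4\big)^{1/2}\,\mathbb P(\|\Delta_j\|_1>r_n)^{1/2}\le Kr_n^2.$$
Averaging over $j$ gives $\mathbb E[B^2\mathbf 1_{\mathcal G}]\le Kr_n^2$, and Markov's inequality proves the claim. ∎
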